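\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\bm X}
\newcommand{\bet}{\bm\beta}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\blam}{\bm\lambda}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\dn}[1]{\|#1\|_\delta}
\newcommand{\nip}[2]{\langle #1,#2\rangle_n}
\newcommand{\dip}[2]{\langle #1,#2\rangle_\delta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
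\newtheorem{cited}[lemma]{Theorem}

\title{A Short Proof that Approximate Message Passing Solves SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SLOPE estimates a high-dimensional regression vector by least squares with a sorted $\ell_1$ penalty. Bu, Klusowski, Rush and Su showed that, under Gaussian designs, a calibrated approximate message passing (AMP) algorithm converges to the SLOPE solution. Because the cost is not strongly convex, their proof follows the ties among the fitted coefficients and bounds singular values of the design on data-dependent sets. We give a proof without these steps. By Gordon's inequality, the cost is high on two nearby spheres centered at the signal. By state evolution, AMP finds a point of lower cost between them. A sublevel set of the cost is therefore a convex subset of a thin shell, and the parallelogram law bounds its diameter. The proof covers every sampling ratio, noiseless data, and the original algorithm with its empirical Onsager term and finite-sample calibration.
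\end{abstract}

\section{Introduction}

Suppose that a response $\bm y\in\R^n$ comes from the linear model
\begin{equation}
\bm y=\X\bet+\bm w,
\end{equation}
with design $\X\in\R^{n\times p}$, signal $\bet\in\R^p$ and noise $\bm w\in\R^n$. Given weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, a SLOPE estimate $\hb$ \cite{Bogdan} is a minimizer of
\begin{equation}\label{eq:cost}
\cC(\bm b):=\tfrac12\|\bm y-\X\bm b\|^2+J(\bm b),\qquad J(\bm b):=\sum_{i=1}^p\lambda_i|\bm b|_{(i)},
\end{equation}
where $|\bm b|_{(1)}\ge\dots\ge|\bm b|_{(p)}$ are the sorted magnitudes of the entries of $\bm b$. Equal weights give the LASSO. Unequal weights let the estimator adapt to unknown sparsity \cite{SC}, but they make the norm $J$ non-separable.

We study the approximate message passing (AMP) algorithm \cite{DMM,BM11} for this problem. It starts from $\bet^0=\bm0$, $\bm z^0=\bm y$ and iterates
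\begin{equation}\label{eq:amp}
\bm u^t=\bet^t+\X^\top\bm z^t,\qquad
\bet^{t+1}=\prox_{\gamma_t(p)J}(\bm u^t),\qquad
\bm z^{t+1}=\bm y-\X\bet^{t+1}+\frac{k_{t+1}}{n}\,\bm z^t .
\end{equation}
Here $\prox_{\gamma J}(\bm v):=\argmin_{\bm b}\frac12\|\bm v-\bm b\|^2+\gamma J(\bm b)$, so the threshold vector at step $t$ is $\bm\theta_t=\gamma_t(p)\blam$. The last term is the Onsager term, and $k_t:=\|\bet^t\|_0^*$ is the number of distinct nonzero magnitudes in $\bet^t$.

The main theorem of Bu, Klusowski, Rush and Su \cite{BKRS} says that, for Gaussian $\X$ and calibrated thresholds, $\|\bet^t-\hb\|^2/p$ vanishes as $p\to\infty$ and then $t\to\infty$. Exact asymptotics for $\hb$ follow. The difficulty is that $\cC$ is not strongly convex when $n<p$, so a point of nearly minimal cost might be far from $\hb$. Following the analysis of the LASSO by Bayati and Montanari \cite{BM12}, they exclude this through a lower bound on restricted singular values of $\X$.

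\textbf{Main contributions.} We prove the same theorem from an elementary observation: \emph{a convex set inside a thin spherical shell has small diameter}. It is thus enough to control one number, the distance from a near-minimizer to $\bet$. Gordon's inequality does this, and by convexity it is needed on only two deterministic spheres.

The argument, given in Sections~\ref{sec:proof} and~\ref{sec:conds}, replaces Sections~5 and~7 and Appendices~D--G of \cite{BKRS}. It needs no approximate subgradient of $\cC$, no stabilization of the supports of the iterates, no lower bound on a singular value, and no a priori bound on $\hb$ from Kashin's theorem. The scalar recursion is also easier to handle: one monotonicity inequality takes the place of the second-derivative computation in their Appendix~A.

No result of \cite{BKRS} is used. Apart from standard facts, we rely on Gordon's inequality \cite{Gordon} and on the fixed-time state evolution theorem of Berthier, Montanari and Nguyen \cite{BMN}, which \cite{BKRS} also uses. That theorem requires the Onsager coefficient to converge to its predicted value. This is not automatic, since $\|\cdot\|_0^*$ is discontinuous, and it is not checked separately in \cite{BKRS}. Appendix~\ref{app:se} supplies this step, which either proof needs.

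Several ingredients come from earlier work. The use of Gordon's inequality to locate the error of a convex estimator, and the potential \eqref{eq:D} below, are from \cite{Stojnic,TOH,TAH}. By this method Miolane and Montanari \cite{MM} determined the empirical law of near-minimizers of the LASSO cost, and Hu and Lu \cite{HL} determined that of $\hb$. Closest in strategy are Montanari and Richard \cite{MR} and Vilucchio et al.\ \cite{VDRGK}, who match a Gaussian comparison bound with the value reached by AMP, for non-negative PCA and for separable non-convex problems respectively. What we add is the passage, through the shell, from matching values to convergence of the iterates. Celentano and Montanari \cite{CM} relate AMP to estimators with non-separable penalties when the cost is strongly convex. Malik and Hassibi \cite{MH} recover the AMP fixed point equations from Gaussian comparison, assuming that the primary and auxiliary optimizers coincide.

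\textbf{Paper outline.} Section~\ref{sec:alg} specifies the thresholds, and Section~\ref{sec:results} states the convergence theorem and its statistical consequence. Section~\ref{sec:loss} derives the consequence. Sections~\ref{sec:proof} and~\ref{sec:conds} prove convergence, and Section~\ref{sec:disc} is a brief discussion. The appendices prove the statements about calibration and state evolution.

\section{The Algorithm and Its Calibration}\label{sec:alg}

For vectors $\bm v=\bm v(p)\in\R^p$, write $\bm v\Rightarrow V$ if the empirical law of the entries converges to the law of $V\in L^2$, weakly and in second moment.

\textbf{Assumptions.} The vectors $\bet,\bm w,\blam$ are deterministic, and as $p\to\infty$:
\begin{itemize}
\item[\textbf{(A1)}] the entries of $\X$ are independent $\mathcal N(0,1/n)$ variables;
\item[\textbf{(A2)}] $\bet\Rightarrow B$;
\item[\textbf{(A3)}] $\|\bm w\|^2/n\to\sigma^2\in[0,\infty)$;
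\item[\textbf{(A4)}] $\blam\Rightarrow\Lambda$, where $\PP(\Lambda>0)>0$;
\item[\textbf{(A5)}] $n/p\to\delta\in(0,\infty)$.
\end{itemize}
In \cite{BKRS} the three vectors are i.i.d.\ samples independent of $\X$, and the weights are positive. Then (A2)--(A4) hold almost surely, so that setting follows from ours by conditioning. We also assume $\sigma^2+\E B^2>0$. If this fails in the i.i.d.\ setting, then $\bm y=\bm 0$ and $\bet^t=\hb=\bm0$.

\textbf{SLOPE preliminaries.} For vectors (of length $n$ or $p$) and for random variables, put
\[
\nip{\bm u}{\bm v}:=\bm u^\top\bm v/n,\qquad \dip UV:=\E[UV]/\delta,
\]
with norms $\nn\cdot$ and $\dn\cdot$. Let $V^\downarrow$ be the non-increasing rearrangement of $|V|$ on $(0,1)$, and define
\[
\cJ(V):=\frac1\delta\int_0^1\Lambda^\downarrow V^\downarrow,\qquad
\prox_{\gamma\cJ}(V):=\argmin_{Y\in L^2}\ \tfrac12\dn{V-Y}^2+\gamma\cJ(Y).
\]
The functional $\cJ$ is a continuous norm on $L^2$ (see \cite[Chapter 2]{BS} for rearrangements). If $\bm v\Rightarrow V$, the rearrangements converge in $L^2(0,1)$, so $\nn{\bm v}\to\dn V$ and $J(\bm v)/n\to\cJ(V)$. The proximal map of a norm is $1$-Lipschitz, fixes the origin, and satisfies $\prox_{\gamma J}(\bm v)=\gamma\prox_J(\bm v/\gamma)$. Hence, for $J$ and likewise for $\cJ$,
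\begin{equation}\label{eq:cont}
\|\prox_{\gamma J}(\bm v)-\prox_{\gamma'J}(\bm v')\|\le\|\bm v-\bm v'\|+2\,|1-\gamma'/\gamma|\,\|\bm v\|.
\end{equation}

Let $\cM$ be the set of odd, non-decreasing, $1$-Lipschitz functions on $\R$, applied to vectors entrywise. The next lemma is a form of the asymptotic separability found by Hu and Lu \cite{HL}. Appendix~\ref{app:cal} gives a short proof.

\begin{lemma}\label{lem:sep}
For $V\in L^2$ and $\gamma>0$ there is $\eta\in\cM$, depending only on $\gamma$ and the law of $V$, such that $\prox_{\gamma\cJ}(V)=\eta(V)$. If $\bm v\Rightarrow V$ and $\gamma(p)\to\gamma$, then $\nn{\prox_{\gamma(p)J}(\bm v)-\eta(\bm v)}\to0$.
\end{lemma}

We apply it to the signal plus i.i.d.\ Gaussian noise. With the law of large numbers, it shows that normalized inner products and penalties of such vectors and their proximal images converge in probability to their $L^2$ counterparts. These quantities grow at most quadratically in the norms of the inputs, so they are uniformly integrable and their expectations converge too.

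\subsection{The State Evolution and Its Potential}

Let $Z\sim\mathcal N(0,1)$ be independent of $B$. For $\tau,\kappa>0$ define
\begin{equation}\label{eq:D}
D(\tau,\kappa):=\min_{H\in L^2}\Big\{\kappa\Big[\frac{\tau^2+\sigma^2+\dn H^2}{2\tau}-\dip ZH\Big]-\frac{\kappa^2}2+\cJ(B+H)\Big\}.
\end{equation}
Completing the square shows that the minimizer is $H(\tau,\kappa)=\prox_{(\tau/\kappa)\cJ}(B+\tau Z)-B$, which is continuous in $(\tau,\kappa)$ by \eqref{eq:cont}. Put
\[
F(\tau,\kappa):=\sigma^2+\dn{H(\tau,\kappa)}^2,\qquad \omega(\tau,\kappa):=\dip Z{H(\tau,\kappa)}/\tau .
\]
By Lemma~\ref{lem:sep} and Stein's lemma, $\omega=\E\,\eta'(B+\tau Z)/\delta\ge0$. The fixed point and calibration equations are
\begin{equation}\label{eq:cal}
\tau^2=F(\tau,\kappa),\qquad \kappa=\tau\big(1-\omega(\tau,\kappa)\big).
\end{equation}

\begin{theorem}\label{thm:se}
The system \eqref{eq:cal} has a unique solution $(\tau_*,\kappa_*)\in(0,\infty)^2$. Write $H_*,\omega_*,D_*$ for the values of $H,\omega,D$ there. Then $\omega_*<1$ and
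\begin{equation}\label{eq:gap}
D(\tau,\kappa_*)>D_*=\tfrac12\kappa_*^2+\cJ(B+H_*)\qquad\text{for all }\tau\ne\tau_* .
\end{equation}
The state evolution $\tau_0^2=\sigma^2+\dn B^2$, $\tau_{t+1}^2=F(\tau_t,\kappa_*)$ satisfies $\tau_t\to\tau_*$ monotonically.
\end{theorem}

\subsection{Calibrating the Thresholds}

We call deterministic positive numbers $\gamma_t(p)$ \emph{calibrated} if, for each $t$,
\begin{equation}
\gamma_t(p)\to\gamma_t:=\tau_t/\kappa_*\qquad\text{as }p\to\infty .
\end{equation}
One may simply take $\gamma_t(p)=\gamma_t$. The choice in \cite{BKRS} is a finite-sample version. Let $\bm Z\sim\mathcal N(0,\bm I_p)$, let $\bm B$ be an independent vector of i.i.d.\ copies of $B$ (or let $\bm B=\bet$), and set $\bm Y=\prox_{(\tau/\kappa)J}(\bm B+\tau\bm Z)$. Define
\[
F_p(\tau,\kappa):=\sigma^2+\E\nn{\bm Y-\bm B}^2,\qquad \omega_p(\tau,\kappa):=\E\|\bm Y\|_0^*/n .
\]
Let $(\tau_*(p),\kappa_*(p))$ solve \eqref{eq:cal} with $F_p,\omega_p$ in place of $F,\omega$, and let $\tau_0(p)=\tau_0$ and $\tau_{t+1}(p)^2=F_p(\tau_t(p),\kappa_*(p))$. The thresholds of \cite{BKRS}, where $n$ and $\delta p$ are used interchangeably, are $\bm\theta_t=\bm\alpha\,\tau_t(p)$ with $\bm\alpha=\blam/\kappa_*(p)$.

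\begin{proposition}\label{prop:cal}
The finite-sample equations have a positive solution for all large $p$. For any choice of solutions, $(\tau_*(p),\kappa_*(p))\to(\tau_*,\kappa_*)$, and the numbers $\gamma_t(p)=\tau_t(p)/\kappa_*(p)$ are calibrated.
\end{proposition}

Theorem~\ref{thm:se} and Proposition~\ref{prop:cal} are proved in Appendix~\ref{app:cal}.

\section{Asymptotics of the SLOPE Solution}\label{sec:results}

From now on (A1)--(A5) hold, the $\gamma_t(p)$ are calibrated, and $\hb$ is any measurable choice of minimizer of \eqref{eq:cost}. We write $\plim$ for the limit in probability. The next two statements are Theorems~2 and~3 of \cite{BKRS}.

\subsection{AMP Converges to the SLOPE Estimate}

\begin{theorem}\label{thm:main}
For each $t$ there is a constant $c_t$ such that
\[
\plim_{p\to\infty}\frac1p\|\hb-\bet^t\|^2=c_t,\qquad\text{and}\qquad\lim_{t\to\infty}c_t=0 .
\]
\end{theorem}

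\subsection{The Limiting Loss of the SLOPE Estimate}

Functions $\phi_p:(\R^p)^m\to\R$ are \emph{uniformly pseudo-Lipschitz} if there are $L$ and $k$ such that $|\phi_p(\bm a)-\phi_p(\bm b)|\le L(1+\nn{\bm a}+\nn{\bm b})^{k-1}\nn{\bm a-\bm b}$ for all $p,\bm a,\bm b$.

\begin{theorem}\label{thm:loss}
Let $\psi_p:\R^p\times\R^p\to\R$ be uniformly pseudo-Lipschitz, and put $\Psi_p(\tau,\gamma):=\E_{\bm Z}\,\psi_p(\prox_{\gamma J}(\bet+\tau\bm Z),\bet)$ and $\gamma_*:=\tau_*/\kappa_*$. Then
\begin{equation}\label{eq:loss}
\plim_{p}\big[\psi_p(\hb,\bet)-\Psi_p(\tau_*,\gamma_*)\big]=0,\qquad
\lim_t\limsup_p\big|\Psi_p(\tau_t,\gamma_t(p))-\Psi_p(\tau_*,\gamma_*)\big|=0 .
\end{equation}
Consequently $\plim_p\psi_p(\hb,\bet)=\lim_t\lim_p\Psi_p(\tau_t,\gamma_t(p))$ whenever the inner limits exist.
\end{theorem}

For the squared error this gives $\plim_p\|\hb-\bet\|^2/p=\delta(\tau_*^2-\sigma^2)$.

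\section{Proof of the Formula for the Limiting Loss}\label{sec:loss}

We first record what state evolution says about a fixed number of iterations. Define recursively a centered Gaussian sequence $(G_t)$, independent of $B$, and variables $H_t$ by
\begin{equation}\label{eq:G}
H_0=-B,\qquad \E[G_sG_t]=\sigma^2+\dip{H_s}{H_t},\qquad H_{t+1}=\prox_{\gamma_t\cJ}(B+G_t)-B .
\end{equation}
Then $\E G_t^2=\tau_t^2$, and $B+H_{t+1}=\eta_t(B+G_t)$ with $\eta_t\in\cM$. Put $\omega_t:=\omega(\tau_t,\kappa_*)$. Let $\bm G_0,\bm G_1,\ldots\in\R^p$ have i.i.d.\ coordinates, each distributed as $(G_0,G_1,\ldots)$.

\begin{lemma}\label{lem:se}
For each fixed $t$, the following limits hold in probability.
\begin{itemize}
\item[(a)] $\nip{\bm z^s}{\bm z^t}\to\E[G_sG_t]$ for $s\le t$.
\item[(b)] $\phi_p(\bet,\bm u^0,\dots,\bm u^t)-\E\,\phi_p(\bet,\bet+\bm G_0,\dots,\bet+\bm G_t)\to0$ for uniformly pseudo-Lipschitz $\phi_p$.
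\item[(c)] $k_{t+1}/n\to\omega_t$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:se} derives this from \cite{BMN}. Part (b) and Lemma~\ref{lem:sep} give, in probability,
\begin{equation}\label{eq:limits}
\nn{\bet^t-\bet}^2\to\tau_t^2-\sigma^2,\qquad
\nn{\bet^s-\bet^t}\to\dn{H_s-H_t},\qquad
J(\bet^t)/n\to\cJ(B+H_t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:loss}, given Theorem~\ref{thm:main}]
The second statement in \eqref{eq:loss} follows from \eqref{eq:cont} and $\tau_t\to\tau_*$, since each moment of $\nn{\bm Z}$ is bounded in $p$. By \eqref{eq:limits} and Theorem~\ref{thm:main}, the norms $\nn{\bet^{t+1}}$ and $\nn\hb$ are, with probability tending to one, below a constant independent of $t$. Hence
\[
|\psi_p(\hb,\bet)-\psi_p(\bet^{t+1},\bet)|\le C\sqrt{c_{t+1}}+o_{\PP}(1),
\]
with $C$ independent of $t$. By Lemma~\ref{lem:se}(b), $\psi_p(\bet^{t+1},\bet)=\Psi_p(\tau_t,\gamma_t(p))+o_{\PP}(1)$. Letting $t\to\infty$ gives the first statement.
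\end{proof}

\section{Proof that AMP Converges to the SLOPE Solution}\label{sec:proof}

Our substitute for strong convexity is deterministic. Its proof is the midpoint argument familiar from the projection theorem in Hilbert space.

\begin{lemma}[Main lemma]\label{lem:shell}
Let $r\ge0$, $\varepsilon>0$ and $\ell\in\R$, and suppose that
\begin{itemize}
\item[(1)] some $\bm b_0$ satisfies $\cC(\bm b_0)\le n\ell$ and $\big|\nn{\bm b_0-\bet}^2-r^2\big|<\varepsilon$;
\item[(2)] $\cC(\bm b)>n\ell$ whenever $\nn{\bm b-\bet}^2=r^2\pm\varepsilon$.
\end{itemize}
Then any two points of $K:=\{\cC\le n\ell\}$ satisfy $\nn{\bm b-\bm b'}^2\le8\varepsilon$. In particular, $\nn{\hb-\bm b_0}^2\le8\varepsilon$.
\end{lemma}

\begin{proof}
The set $K$ is convex, hence connected. It meets the shell $\big|\nn{\bm b-\bet}^2-r^2\big|<\varepsilon$ by (1) and misses its boundary by (2), so it lies inside the shell. If $\bm b,\bm b'\in K$, their midpoint is in $K$ too, and
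\[
\nn{\bm b-\bm b'}^2=2\nn{\bm b-\bet}^2+2\nn{\bm b'-\bet}^2-4\Big\|\frac{\bm b+\bm b'}2-\bet\Big\|_n^2
\le4(r^2+\varepsilon)-4(r^2-\varepsilon).
\]
Finally, $\hb\in K$ because $\cC(\hb)\le\cC(\bm b_0)$.
\end{proof}

The two conditions come from the following lemmas, which are proved in Section~\ref{sec:conds}.

\begin{lemma}\label{lem:upper}
$\lim_t\plim_p\,\cC(\bet^t)/n=D_*$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For fixed $\tau>\sigma$ and $\kappa>0$,
\[
\min\big\{\cC(\bm b)/n:\ \nn{\bm b-\bet}^2=\tau^2-\sigma^2\big\}\ \ge\ D(\tau,\kappa)-o_{\PP}(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r^2=\tau_*^2-\sigma^2$ and fix $\varepsilon>0$ with $\varepsilon\ne r^2$. The spheres in Condition (2) correspond to $\tau_\pm^2=\tau_*^2\pm\varepsilon$. If $\varepsilon>r^2$, the inner one is empty and we ignore $\tau_-$. By \eqref{eq:gap} we can choose $\ell$ with $D_*<\ell<D(\tau_\pm,\kappa_*)$.

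By Lemma~\ref{lem:lower}, Condition (2) holds with probability tending to one. By Lemma~\ref{lem:upper}, \eqref{eq:limits} and $\tau_t\to\tau_*$, so does Condition (1) with $\bm b_0=\bet^s$, for every $s$ beyond some $t_\varepsilon$. Therefore
\begin{equation}\label{eq:close}
\lim_p\PP\big(\nn{\hb-\bet^s}^2\le8\varepsilon\big)=1\qquad\text{for all }s\ge t_\varepsilon .
\end{equation}

It remains to see that the limit in $p$ exists for each $t$. By \eqref{eq:close} and \eqref{eq:limits}, for $s\ge t_\varepsilon$ the variable $\nn{\hb-\bet^t}$ is within $3\sqrt\varepsilon$ of the number $\dn{H_s-H_t}$ with probability tending to one. So these numbers form a Cauchy sequence in $s$, and $\nn{\hb-\bet^t}$ converges in probability to its limit. This proves the first claim, with $c_t=\lim_s\E(H_s-H_t)^2$. By \eqref{eq:close}, $c_t\le8\delta\varepsilon$ for $t\ge t_\varepsilon$.
\end{proof}

\section{Checking the Conditions of the Main Lemma}\label{sec:conds}

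\subsection{Condition (1)}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Put $Z_t=G_t/\tau_t$ and $\rho_t=\E[Z_tZ_{t-1}]$. We first show that $\rho_t\to1$. Write $B+H_*=\eta_*(B+\tau_*Z)$ with $\eta_*\in\cM$, and let $Y_t=\eta_*(B+\tau_*Z_t)$. Then
\[
\dn{B+H_{t+1}-Y_t}=\dn{H(\tau_t,\kappa_*)-H_*}\to0 .
\]
By \eqref{eq:G}, $\E(G_{t+1}-G_t)^2=\dn{H_{t+1}-H_t}^2$. Hence, as $t\to\infty$,
\[
2\tau_*^2(1-\rho_{t+1})+o(1)=\dn{Y_t-Y_{t-1}}^2
\le\tau_*\dip{Y_t-Y_{t-1}}{Z_t-Z_{t-1}}
=2\tau_*^2\,\omega_*(1-\rho_t).
\]
The inequality holds because $\eta_*$ has slopes in $[0,1]$. The last equality uses $\dip{Y_t}{Z_t}=\tau_*\omega_*$ and $\E[Z_{t-1}\mid B,Z_t]=\rho_tZ_t$, and the same with $Z_t$ and $Z_{t-1}$ exchanged. Since $0\le\omega_*<1$, we get $\rho_t\to1$.

Now $\bm y-\X\bet^{t+1}=\bm z^{t+1}-(k_{t+1}/n)\bm z^t$, so Lemma~\ref{lem:se} and \eqref{eq:limits} give
\[
\plim_p\cC(\bet^{t+1})/n=\tfrac12\E(G_{t+1}-\omega_tG_t)^2+\cJ(B+H_{t+1}).
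\]
As $t\to\infty$ this tends to $\frac12\tau_*^2(1-\omega_*)^2+\cJ(B+H_*)$, which is $D_*$ by \eqref{eq:cal} and \eqref{eq:gap}.
\end{proof}

\subsection{Condition (2)}

We use Gordon's one-sided inequality, which involves no convexity.

\begin{cited}[{\cite{Gordon}, in the form of \cite[Theorem 3]{TOH}}]\label{thm:gordon}
Let $\bm A\in\R^{n\times p}$, $\bm g\in\R^n$ and $\bm Z\in\R^p$ have independent standard normal entries. Let $S\subset\R^p$ and $T\subset\R^n$ be compact, and let $\varphi$ be continuous on $S\times T$. For every $c\in\R$,
\begin{multline*}
\PP\Big(\min_{\bm h\in S}\max_{\bm v\in T}\big\{\bm v^\top\bm A\bm h+\varphi(\bm h,\bm v)\big\}<c\Big)\\
\le2\,\PP\Big(\min_{\bm h\in S}\max_{\bm v\in T}\big\{\|\bm h\|\,\bm g^\top\bm v-\|\bm v\|\,\bm Z^\top\bm h+\varphi(\bm h,\bm v)\big\}\le c\Big).
\end{multline*}
\end{cited}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $S=\{\bm h:\nn{\bm h}^2=\tau^2-\sigma^2\}$ and $\bm A=\sqrt n\,\X$. The bound $x^2/2\ge\kappa x-\kappa^2/2$, applied to $x=\nn{\X\bm h-\bm w}$, gives
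\[
\frac{\cC(\bet+\bm h)}n\ge\frac\kappa n\max_{\|\bm v\|=1}\bm v^\top(\bm A\bm h-\sqrt n\,\bm w)-\frac{\kappa^2}2+\frac{J(\bet+\bm h)}n .
\]
By Theorem~\ref{thm:gordon}, it suffices to prove the claimed lower bound for
\[
\min_{\bm h\in S}\Big\{\kappa\Big[\big\|\sqrt{\tau^2-\sigma^2}\,\bm g-\bm w\big\|_n-\nip{\bm Z}{\bm h}\Big]-\frac{\kappa^2}2+\frac{J(\bet+\bm h)}n\Big\}.
\]
The norm in brackets does not depend on $\bm h$ and tends to $\tau$ in probability. On $S$ we have $\tau=(\tau^2+\sigma^2+\nn{\bm h}^2)/(2\tau)$. Substituting this and then dropping the constraint bounds the minimum below by
\[
\min_{\bm h\in\R^p}\Big\{\kappa\Big[\frac{\tau^2+\sigma^2+\nn{\bm h}^2}{2\tau}-\nip{\bm Z}{\bm h}\Big]-\frac{\kappa^2}2+\frac{J(\bet+\bm h)}n\Big\}-o_{\PP}(1).
\]
The last minimum is attained at $\bm h=\prox_{(\tau/\kappa)J}(\bet+\tau\bm Z)-\bet$. By Lemma~\ref{lem:sep} it converges in probability to $D(\tau,\kappa)$.
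\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses only one property of $\hb$, namely that its cost is low. It therefore applies to any estimator whose cost is within $o_{\PP}(n)$ of the minimum, and shows that every such estimator is within $o_{\PP}(\sqrt p)$ of $\hb$. The sorted $\ell_1$ norm enters Sections~\ref{sec:proof} and~\ref{sec:conds} only through convexity, Lemma~\ref{lem:sep}, Theorem~\ref{thm:se} and state evolution, so the same route can be tried for other penalties. As in \cite{BKRS}, the design is Gaussian, $p$ tends to infinity before $t$, and no rate in $p$ is obtained.

\appendix

\section{Analysis of the Scalar Equations}\label{app:cal}

\subsection{Proof of Lemma~\ref{lem:sep}}

Take any $\bm v\Rightarrow V$ and let $\bm x=\prox_{\gamma(p)J}(\bm v)$. The proximal map is firmly nonexpansive and commutes with every signed permutation $\bm Q$, so $\|\bm x-\bm Q\bm x\|^2\le(\bm x-\bm Q\bm x)^\top(\bm v-\bm Q\bm v)$. Sign changes and signed transpositions give $(x_i\pm x_j)^2\le(x_i\pm x_j)(v_i\pm v_j)$ for all $i,j$. Interpolating linearly between the points $\pm(v_i,x_i)$, we obtain $\bm x=\eta^{(p)}(\bm v)$ with $\eta^{(p)}\in\cM$.

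By Arzel\`a--Ascoli, every subsequence has a further subsequence along which $\eta^{(p)}$ converges locally uniformly to some $\eta\in\cM$. Along it $\nn{\bm x-\eta(\bm v)}\to0$, since $|\eta^{(p)}(v_i)-\eta(v_i)|\le|v_i|$ and the $v_i^2$ are uniformly integrable.

The vector $\bm s=(\bm v-\bm x)/\gamma(p)$ is a subgradient of the norm $J$ at $\bm x$. Thus $\bm s^\top\bm x=J(\bm x)$ and $\bm s^\top\bm b\le J(\bm b)$ for all $\bm b$. Taking $\bm b\in\{0,\pm1\}^p$ gives $\sum_{i\le k}|\bm s|_{(i)}\le\sum_{i\le k}\lambda_i$ for all $k$. In the limit, $U=(V-\eta(V))/\gamma$ satisfies
\[
\dip U{\eta(V)}=\cJ(\eta(V)),\qquad \int_0^aU^\downarrow\le\int_0^a\Lambda^\downarrow\quad(0\le a\le1).
\]
By the Hardy--Littlewood inequality and Hardy's lemma, the second relation implies $\E[UY]\le\int U^\downarrow Y^\downarrow\le\int\Lambda^\downarrow Y^\downarrow$ for all $Y\in L^2$. So $U\in\partial\cJ(\eta(V))$, that is, $\eta(V)=\prox_{\gamma\cJ}(V)$. Any other subsequential limit $\tilde\eta$ then has $\nn{\eta(\bm v)-\tilde\eta(\bm v)}\to\dn{\eta(V)-\tilde\eta(V)}=0$, which gives convergence along the whole sequence.\qed

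\subsection{Proof of Theorem~\ref{thm:se}}

\emph{Step 1: in $\tau$, the function $F$ is non-decreasing and $F/\tau^2$ is non-increasing.} This is a classical property of resolvents. Fix $\kappa$ and $\tau<\tau'$, with minimizers $H,H'$ in \eqref{eq:D}. Optimality says $\kappa(Z-H/\tau)\in\partial\cJ(B+H)$, and likewise for $H'$. By Cauchy--Schwarz and monotonicity of $\partial\cJ$,
\begin{equation}\label{eq:mono}
\big(\dn H-\dn{H'}\big)\Big(\frac{\dn H}\tau-\frac{\dn{H'}}{\tau'}\Big)\le\Big\langle H-H',\frac H\tau-\frac{H'}{\tau'}\Big\rangle_\delta\le0 .
\end{equation}
Since $\tau<\tau'$, this forces $\dn H\le\dn{H'}$ and $\dn H/\tau\ge\dn{H'}/\tau'$.

\emph{Step 2: $F/\tau^2$ is strictly decreasing.} If $\sigma>0$, this follows from Step~1. Let $\sigma=0$, so that $\PP(B\neq0)>0$, and suppose $\dn H/\tau=\dn{H'}/\tau'$. Then Cauchy--Schwarz is tight in \eqref{eq:mono}, so $H/\tau=H'/\tau'$. By Lemma~\ref{lem:sep},
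\[
H/\tau=Z-\zeta(B/\tau+Z),\qquad\text{where }\zeta(x):=x-\eta(\tau x)/\tau\text{ belongs to }\cM,
\]
and likewise for $H'$ with some $\tilde\zeta\in\cM$. Conditioning on a nonzero value of $B$ gives $d\ne0$ with $\tilde\zeta(x)=\zeta(x+d)$ for all $x$. Both functions are odd, so $\zeta(x+d)=\zeta(x-d)$. Being periodic, monotone and odd, $\zeta$ vanishes. Then $H=\tau Z$ and $0\in\partial\cJ(B+\tau Z)$. This is impossible because $\cJ$ is a norm.

\emph{Step 3: the solutions of \eqref{eq:cal} are the saddle points of $D$.} The minimizer in \eqref{eq:D} is continuous in $(\tau,\kappa)$, so the envelope theorem gives
\[
\partial_\tau D=\frac\kappa2\Big(1-\frac F{\tau^2}\Big),\qquad
\partial_\kappa D=\frac{\tau^2+F}{2\tau}-\tau\omega-\kappa .
\]
Thus \eqref{eq:cal} says $\nabla D=0$. The function $D$ is convex in $\tau$ by Step~1, and strictly so by Step~2. It is strictly concave in $\kappa$, since $D+\kappa^2/2$ is a minimum of affine functions of $\kappa$.

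\emph{Step 4: a solution exists.} We use the Hilbert space method of \cite{MRSY,CMW,BK}. Consider the continuous convex functional
\[
\mathcal L(H):=\tfrac12\Big(\sqrt{\sigma^2+\dn H^2}-\dip ZH\Big)_+^2+\cJ(B+H).
\]
Its sublevel sets are bounded. Indeed, suppose $\mathcal L(H^{(j)})$ is bounded and $\dn{H^{(j)}}\to\infty$. The unit vectors $U_j=H^{(j)}/\dn{H^{(j)}}$ satisfy $\cJ(U_j)\to0$. As $\cJ$ is a weakly lower semicontinuous norm, $U_j\to0$ weakly. Hence $\dip Z{U_j}\to0$ and the first term of $\mathcal L(H^{(j)})$ diverges, a contradiction.

So $\mathcal L$ has a minimizer $H$. Put $\tau=(\sigma^2+\dn H^2)^{1/2}$ and $\kappa=(\tau-\dip ZH)_+$. Suppose $\kappa=0$. Then the first term of $\mathcal L$ vanishes to second order at $H$, so a small step toward $-B$ lowers $\mathcal L$ unless $H=-B$. But $H=-B$ gives $\kappa^2=\sigma^2+\dn B^2>0$. Hence $\kappa>0$, and therefore $\tau>0$. Optimality now reads $\kappa(Z-H/\tau)\in\partial\cJ(B+H)$, so $H=H(\tau,\kappa)$. The definitions of $\tau$ and $\kappa$ are then the equations \eqref{eq:cal}.

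\emph{Step 5: conclusion.} Call this solution $(\tau_*,\kappa_*)$. Substituting \eqref{eq:cal} into \eqref{eq:D} gives the value of $D_*$, Step~3 gives the inequality in \eqref{eq:gap}, and $\kappa_*>0$ gives $\omega_*<1$. By Step~3, the convex function
\[
\Gamma(\tau,\kappa):=D(\tau,\kappa_*)-D(\tau_*,\kappa)
\]
is positive except at $(\tau_*,\kappa_*)$. At any saddle point, $D(\tau,\kappa_*)\le D(\tau,\kappa)\le D(\tau_*,\kappa)$, so $\Gamma\le0$. This proves uniqueness. Finally, $\tau\mapsto F(\tau,\kappa_*)^{1/2}$ is continuous and non-decreasing, and lies above the diagonal for $\tau<\tau_*$ and below it for $\tau>\tau_*$. Its iterates from $\tau_0>0$ therefore converge monotonically to $\tau_*$.\qed

\subsection{Proof of Proposition~\ref{prop:cal}}

\begin{fact}\label{fact:affine}
There is a partition of $\R^p$ into finitely many Borel sets, on each of which $\bm v\mapsto\bm x=\prox_{\gamma J}(\bm v)$ is affine, with linear part an orthogonal projection of rank $\|\bm x\|_0^*$.
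\end{fact}

\begin{proof}
Partition according to the signs of the entries of $\bm x$ and the order and ties of their magnitudes. Let $\bm\Pi$ project onto the span of the signed indicator vectors of the classes of equal nonzero magnitude. Near $\bm x$, the restriction of $J$ to this span is linear, with a gradient $\bm c$ that depends only on the piece. Optimality gives $\bm x=\bm\Pi\bm v-\gamma\bm c$.
\end{proof}

In particular $\dv\prox_{\gamma J}=\|\prox_{\gamma J}\|_0^*$ almost everywhere, as noted in \cite{SC}. By Stein's lemma, $\omega_p=\E\nip{\bm Z}{\bm Y-\bm B}/\tau$.

Now replace $L^2$ by the space of square integrable random vectors in $\R^p$, with inner product $\E\nip\cdot\cdot$. Replace $\cJ$ by the norm $\E J(\cdot)/n$ and $(B,Z)$ by $(\bm B,\bm Z)$. Then $F,\omega$ become $F_p,\omega_p$, and \eqref{eq:D} defines a function $D_p$. Steps 1, 3 and 4 apply unchanged, apart from strictness in $\tau$. So solutions exist, and they lie in the convex set $\{\Gamma_p\le0\}$, where $\Gamma_p(\tau,\kappa):=D_p(\tau,\kappa_*)-D_p(\tau_*,\kappa)$. This set contains $(\tau_*,\kappa_*)$.

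By Lemma~\ref{lem:sep}, $\Gamma_p\to\Gamma$ pointwise, hence locally uniformly by convexity. On any small circle around $(\tau_*,\kappa_*)$ we thus have $\Gamma_p>0$ for large $p$, and all solutions lie inside the circle. Lemma~\ref{lem:sep} also gives $F_p\to F$ along convergent sequences of arguments, so $\tau_t(p)\to\tau_t$ by induction on $t$.\qed

\section{State Evolution with the Empirical Onsager Term}\label{app:se}

We prove Lemma~\ref{lem:se} from two tools. The first is Theorem~1 of \cite{BMN}, specialized (in its notation) to $\bm u^0=\bet$, $e_0(\bm u)=-\bm u$, $e_{t+1}(\bm u)=f_t(\bet-\bm u)-\bet$ and $g_t(\bm v)=\bm v-\bm w$.

\begin{cited}[\cite{BMN}]\label{thm:bmn}
Assume (A1)--(A3) and (A5), and let $f_t:\R^p\to\R^p$ be Lipschitz uniformly in $p$. Suppose that $\E\nip\bet{f_t(\bet+\bm Z)}$ and $\E\nip{f_s(\bet+\bm Z)}{f_t(\bet+\bm Z')}$ have finite limits whenever the pairs $(Z_i,Z_i')$ are i.i.d.\ with a fixed centered Gaussian law. Define $G_t$ and $\bm G_t$ as in Section~\ref{sec:loss}, but with
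\[
\E[G_sG_t]=\sigma^2+\lim_p\E\nip{\bm h_s}{\bm h_t},\qquad \bm h_0=-\bet,\quad\bm h_{t+1}=f_t(\bet+\bm G_t)-\bet .
\]
Run \eqref{eq:amp} with $f_t$ in place of the proximal map and $\E\dv f_t(\bet+\bm G_t)$ in place of $k_{t+1}$. If $\E G_s^2>\sigma^2$ for all $s\le t$, then (a) and (b) of Lemma~\ref{lem:se} hold at time $t$.
\end{cited}

The second is a concentrated form of Stein's lemma. A variance bound of this kind appears in \cite{BZ}. The change of variables used here is the finite-dimensional case of \cite{Ramer}.

\begin{lemma}\label{lem:stein}
Let $\bm g$ be standard Gaussian in a Euclidean space $E$ of dimension at most $p$. Let $f$ be an $L$-Lipschitz map from a Borel set $A\subset E$ to $E$, with $\|f\|^2\le L^2p$. For each $\varepsilon>0$ there is $c=c(\varepsilon,L)>0$ such that
\[
\PP\big(\bm g\in A,\ |\dv f(\bm g)-\bm g^\top f(\bm g)|>\varepsilon p\big)\le2e^{-cp}.
\]
\end{lemma}

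\begin{proof}
The Jacobian $\partial f$ is that of any $L$-Lipschitz extension, the choice being irrelevant almost everywhere on $A$. For $|\theta|\le1/(2L)$ the map $\mathrm{id}+\theta f$ is injective, so a change of variables gives
\[
\E\Big[\bm1_A\det(\bm I+\theta\,\partial f)\exp\big(-\theta\,\bm g^\top f-\theta^2\|f\|^2/2\big)\Big]\le1 .
\]
The eigenvalues of $\theta\,\partial f$ have modulus at most $|\theta|L\le\frac12$, so $\log\det(\bm I+\theta\,\partial f)\ge\theta\dv f-\theta^2L^2p$. Hence $\E[\bm1_Ae^{\theta(\dv f-\bm g^\top f)}]\le e^{2\theta^2L^2p}$. Apply Markov's inequality with a small $\theta$ of each sign.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:se}]
Fix $C$ with $\PP(\|\X\|_{\rm op}\le C)\to1$. We use the following \emph{stability} property. Run \eqref{eq:amp} with prescribed coefficients $b_j$ in place of $k_j/n$. On sets where $\|\X\|_{\rm op}$, $\nn\bet$ and the $|b_j|$ are bounded, each iterate is a bounded Lipschitz function of $(\X,\bet,b)$ in these norms, uniformly in $p$. This follows by induction, since proximal maps are $1$-Lipschitz and fix the origin.

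We argue by induction on $t$, assuming the lemma at all earlier times.

\emph{Step 1: parts (a) and (b).} Take $f_j=\prox_{\gamma_j(p)J}$ in Theorem~\ref{thm:bmn}. By Lemma~\ref{lem:sep} the required limits exist and the covariances are those of \eqref{eq:G}. By Stein's lemma, $\E\dv f_j(\bet+\bm G_j)/n\to\omega_j$. If $\E B^2>0$, then every $H_j$ is nonzero, because $\eta_j(B+G_j)=B$ would force $\eta_j$ to be constant, hence zero. So the theorem applies. Since $k_{j+1}/n\to\omega_j$ for $j<t$, stability transfers its conclusion to \eqref{eq:amp}.

If $B=0$, and so $\sigma>0$, apply Theorem~\ref{thm:bmn} with the same $f_j$ to the signal $\bet+\epsilon\bm1$. As $\epsilon\to0$, the covariances and limiting Onsager coefficients of this problem converge to the original ones, by induction in \eqref{eq:G} and continuity of $\prox_{\gamma_j\cJ}$. Stability again gives (a) and (b).

\emph{Step 2: the only degenerate case.} Let $m\le t$ be the largest index for which $(G_0,\dots,G_m)$ has nonsingular covariance. We claim that if $m<t$, then $m=0$ and $G_j=G_0$, $\omega_j=0$ for all $j$.

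Indeed, \eqref{eq:G} then makes $H_{m+1}$ a linear combination of $H_0,\dots,H_m$. So $\eta_m(B+G_m)$ is a function of $(B,G_0,\dots,G_{m-1})$. Given these variables $G_m$ is a nondegenerate Gaussian, so $\eta_m$ is constant, hence zero. Thus $\tau_{m+1}=\tau_0$. By monotonicity $\tau_1=\tau_0$, so all $\tau_j$ are equal and all $\eta_j$ vanish. The claim follows.

\emph{Step 3: a fresh Gaussian vector.} We condition as in \cite{Bolt,BM11}. Put $\bm q^j=\bet^j-\bet$, and let $\mathcal F$ be generated by the successive products
\[
\X\bm q^0,\ \X^\top\bm z^0,\ \dots,\ \X^\top\bm z^{m-1},\ \X\bm q^m .
\]
They determine $\bet^j$ and $\bm z^j$ for $j\le m$. Let $\bm P$ and $\bm P'$ project onto the orthogonal complements of $\{\bm q^0,\dots,\bm q^m\}$ and $\{\bm z^0,\dots,\bm z^{m-1}\}$. Each product is a linear observation of $\X$ chosen from the previous ones. So, given $\mathcal F$, the matrix $\X-\bm P'\X\bm P$ is known, and $\bm P'\X\bm P$ is distributed as $\bm P'\widetilde{\X}\bm P$ for an independent copy $\widetilde{\X}$ of $\X$. Set
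\[
\bm a=\bm P'\bm z^m/\|\bm P'\bm z^m\|,\qquad \bm g=\sqrt n\,\bm P\X^\top\bm a,\qquad \X_0=\X-\bm a\bm g^\top/\sqrt n .
\]
By (a), the denominator is nonzero with probability tending to one. Given $\mathcal F$ and $\X_0$, the vector $\bm g$ is standard Gaussian in the range of $\bm P$.

Write $\sqrt n\,\bm a=\sum_{j\le m}\mu_j\bm z^j$. By (a) and nonsingularity, the $\mu_j$ converge in probability to the coefficients of $\Xi$, the last variable in the Gram--Schmidt orthonormalization of $G_0,\dots,G_m$. Hence
\[
\nu_p:=\bm a^\top\bm z^t/\sqrt n\ \to\ \nu:=\E[\Xi G_t],
\]
and $\nu>0$ because $G_t=G_m$ by Step~2. Put $\bm\xi=\sum_{j\le m}\mu_j(\bm u^j-\bet)$. Since $\X^\top\bm z^j=\bm u^j-\bet-\bm q^j$, we have $\bm g=\bm P\bm\xi$. Now $\nn{\bm\xi}^2\to1/\delta$ by (b), and $\nn{\bm g}^2\to1/\delta$ by the law of large numbers. So $\nn{\bm\xi-\bm g}\to0$ by Pythagoras. Using (b) again, and $\E[\Xi\mid B,G_t]=\nu G_t/\tau_t^2$, we obtain in probability
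\begin{equation}\label{eq:inner}
\nip{\bm g}{\bet^{t+1}}\to\dip\Xi{\eta_t(B+G_t)}=\nu\,\omega_t .
\end{equation}

\emph{Step 4: part (c).} Fix $\mathcal F$ and $\X_0$, view the iterates as functions of $\bm g$, and let $f(\bm g)=\bm P\bet^{t+1}$. Split the set $\{\bm g:\|\X\|_{\rm op}\le C\}$ into at most $(p+1)^t$ parts according to the values of $k_1,\dots,k_t$. By stability, Lemma~\ref{lem:stein} applies on each part with one constant $L$. A union bound and \eqref{eq:inner} give
\begin{equation}\label{eq:div}
\dv f(\bm g)/n\to\nu\,\omega_t\qquad\text{in probability.}
\end{equation}

By Fact~\ref{fact:affine}, the iterates are polynomials in $\bm g$ on each of finitely many Borel sets. The chain rule therefore holds almost everywhere, and
\[
\partial\bet^{j+1}=\bm\Pi_{j+1}\,\partial\bm u^j,\qquad
\partial\bm u^t=\nu_p\bm P+\bm R,\qquad \bm R:=\partial\bet^t+\X^\top\partial\bm z^t .
\]
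Here $\bm\Pi_j$ is an orthogonal projection of rank $k_j$, and $\|\bm R\|_{\rm op}$ is bounded by stability. As $\bm P$ has corank at most $t+1$,
\begin{equation}\label{eq:trace}
\dv f=\tr\big(\bm P\bm\Pi_{t+1}(\nu_p\bm P+\bm R)\big)=\nu_pk_{t+1}+O(1+\rank\bm R).
\end{equation}
If $m=t$, then $\bet^t$ and $\bm z^t$ do not depend on $\bm g$, so $\bm R=\bm0$. If $m<t$, then $k_1,\dots,k_t=o_{\PP}(n)$ by Step~2 and the induction hypothesis. In that case the relations $\rank\partial\bet^j\le k_j$, $\partial\bm z^0=\bm0$ and
\[
\partial\bm z^j=-\X\,\partial\bet^j-\bm a(\bet^j)^\top\bm P/\sqrt n+(k_j/n)\,\partial\bm z^{j-1}
\]
give $\rank\bm R\le k_t+\sum_{j=1}^t(k_j+1)=o_{\PP}(n)$. In both cases \eqref{eq:div}, \eqref{eq:trace} and $\nu_p\to\nu>0$ yield $k_{t+1}/n\to\omega_t$.
\end{proof}

\end{document}
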